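# AN APPROXIMATE ESTIMATING EQUATION FOR EVERY CAUCHY MEAN VALUE FUNCTION

Claude

*Autonomous unpublished manuscript*

Let $M(\cdot)$ be a function with the Cauchy mean value property on the nonempty subsets of a set of $k\ge2$ points. With no further assumption, it is shown that there is a function $\psi(s,t)$ such that, for every $A$, the sum $\sum_{s\in A}\psi(s,t)$ changes sign only between the least and greatest values of $M$ on sets differing from $A$ in at most $C\log k$ points. The constant $C$ is absolute, and an exact representation need not exist. Up to the same margin, each level set of the isotonized function is therefore a level set of a weighted least squares isotonic regression, with weights which depend on the level but not on the ordering. If $\psi$ must be monotone in $t$, as for a convex loss, a margin of order $k^{1/3}$ points can be necessary.

*Key words and phrases.* Cauchy mean value functions, isotonic estimation, estimating equations, nearly additive set functions.

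Let $S$ be a set of $k\ge 2$ points, and write $A+B$ for the union of disjoint sets. A real function $M(\cdot)$ on the nonempty subsets of $S$ is a Cauchy mean value function if always
$$\min\{M(A),M(B)\}\le M(A+B)\le\max\{M(A),M(B)\}.$$
Given a partial ordering of $S$, in which we allow ties, let $\mathscr L$ be the collection of its upper layers. With $L$ and $L'$ ranging over $\mathscr L$, put
$$\alpha(s)=M(\{s\}),\qquad \hat\alpha(s)=\max_{L\ni s}\min_{L'\not\ni s}M(L-L').$$

One may think of $S$ as a set of observations and of $M(A)$ as the estimate obtained by pooling those in $A$. Robertson and Wright (1974, 1980) based a theory of isotonic estimation on the mean value property alone. In the first paper they asked whether $\hat\alpha$ is a weighted least squares isotonic regression $E_\mu(\alpha\mid\mathscr L)$ for some positive measure $\mu$. Jordan, Mühlemann and Ziegel (2020) raised the related question of whether every Cauchy mean value function comes from a monotone estimating equation. Both questions ask how much additivity is concealed in an axiom which mentions only order.

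The following theorem says that an estimating equation is always present, apart from the effect of logarithmically many observations. Theorem 2 will show that this is false for monotone equations.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. For every Cauchy mean value function on $S$ and every real $t$, there are a set $E_t$ of at most $C\log k$ points and a function $\psi(\cdot,t)$, positive where $\alpha>t$ and negative elsewhere, such that for every nonempty $A$:*

(a) *$\sum_{s\in A}\psi(s,t)>0$ if $M(B)>t$ for every nonempty $B$ which agrees with $A$ outside $E_t$;*

(b) *$\sum_{s\in A}\psi(s,t)<0$ if $M(B)\le t$ for every such $B$.*

Let $M_r^-(A)$ and $M_r^+(A)$ be the least and greatest values of $M$ on nonempty sets which differ from $A$ in at most $r$ points. With $r=\lfloor C\log k\rfloor$, the theorem gives, for every nonempty $A$,
$$\sum_{s\in A}\psi(s,t)>0\ \text{ for } t<M_r^-(A),\qquad \sum_{s\in A}\psi(s,t)<0\ \text{ for } t>M_r^+(A).\tag{1}$$

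The proof uses four lemmas. We first set aside a reserve with which to pay for rounding errors. We next show that boundedly many comparisons can be added even when the sets overlap. From this we build a nearly additive numerical scale, and finally we replace the scale by a measure.

Fix $t$. Call a nonempty set *positive* if $M(A)>t$ and *negative* otherwise, and give the empty set both signs. We use only the following consequence of the mean value property, which is symmetric in the signs:

*A set keeps its sign when a disjoint set of that sign is added, or a subset of the opposite sign is removed.*

Of two disjoint sets of opposite signs, one *beats* the other if their union has its sign. Suppose that $A,U,V,W$ are disjoint, $U+W$ is negative and $V+W$ is positive. If $A+U$ is positive, then so is $A+V$, as is seen by adding $V+W$ and removing $U+W$. We then say that $V$ *can replace* $U$.

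Call a nonempty $A$ *firmly positive* for a set $E$ if every nonempty set agreeing with $A$ outside $E$ is positive, and define *firmly negative* likewise. Write $w(A)=\sum_{s\in A}w(s)$. It suffices to find $E$ and weights $w$, nonnegative at positive points and nonpositive at negative points, such that $w(A)>0$ for firmly positive $A$ and $w(A)<0$ for firmly negative $A$. A small perturbation then makes the signs of the weights strict.

An absolute integer $K$ will be fixed in Lemma 3. Afterwards we take $\ell=\lceil C_*\log k\rceil\ge K$ with $C_*$ sufficiently large. All other constants, including those in $O(\cdot)$, are independent of $C_*$.

If some $E$ of at most $20\ell$ points has no firmly positive set, we may take $w=-1$ at negative points and $w=0$ elsewhere. The opposite case is symmetric. Hence we assume:

$$\textit{Every } E \textit{ with } |E|\le20\ell \textit{ has both firmly positive and firmly negative sets.}\tag{2}$$

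In particular $k>20\ell$, since $E=S$ cannot have both.

**LEMMA 1.** *After possibly interchanging the signs, there are sets $E\subset R\subset S$ with $|E|\le20\ell$, and disjoint nonempty subsets $G_1,\dots,G_\ell,H,Q_1,\dots,Q_K$ of $R$, with the properties below. The $G_i$ and $Q_i$ are negative and $H$ consists of positive points. Let $T$ consist of the points of $S-R$ and the $Q_i$, each $Q_i$ being regarded as a single point. Let $P$ and $N$ be the sets of positive and negative points of $T$, and put $G=G_1+\cdots+G_\ell$.*

(i) *$G+H$ is positive, and $G_i+s$ is negative for all $i$ and all $s\in P$.*

(ii) *$(A-R)+G$ is positive if $A$ is firmly positive for $E$, and $(A-R)+H$ is negative if $A$ is firmly negative for $E$.*

(iii) *There is a family of "small" subsets of $P$ and of $N$, containing the singletons and closed under taking subsets, as follows. If $\kappa(A)$ is the least number of small sets covering $A$, then $\kappa(P),\kappa(N)\ge K$. Of two sets $X\subset P$ and $Y\subset N$, one beats the other whenever its $\kappa$ is more than six times as large.*

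PROOF. Every nonempty set contains a point which beats all its points of the opposite sign. Indeed, the sets of negative points beaten by the various positive points are nested, for otherwise some four-point set would have both signs. If the largest of these sets omits a negative point, that point beats every positive point.

Select $2(\ell+2K+2)$ points in succession, each beating all unselected points of the opposite sign. We may suppose that at least half are negative, and we call these *strong*.

The reserve $R$ will be built from positive points, called *spares*, and disjoint negative sets, called *blocks*. At each stage $E$ consists of the spares and the negative points of the blocks. Initially we reserve the selected positive points as spares. Each strong point beats every other positive point.

At every stage the following statements hold.

If $A$ is firmly positive, the union of $A-R$ with any collection of blocks is positive. To see this, delete the spares from $A$ and insert the negative points of $E$. Then add the missing positive points of the blocks and remove the unwanted blocks. Similarly, if $A$ is firmly negative, the union of $A-R$ with any set of spares is negative. This will give (ii).

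Also, the set of all unreserved positive points beats any set of one or two unreserved negative points. Otherwise their union could be made a block. For the enlarged reserve, $A-R$ would contain only negative points, and its union with this block would be negative. This contradicts the preceding paragraph and (2).

For $i=1,\dots,\ell$, take an unreserved strong point $e$. Choose a largest set $X$ of unreserved positive points such that $e+X$ is negative and remains so when any one further unreserved positive point is added. The empty set qualifies and the set of all such points does not. By maximality there are two further points $s,s'$ for which $e+X+s+s'$ is positive. Reserve $G_i=e+X$ as a block and $s,s'$ as spares. Let $H$ consist of these $2\ell$ spares. This gives (i).

Next choose a minimal set $X^*$ of unreserved positive points which beats all but at most $K$ of the unreserved negative points. It is nonempty; take $x\in X^*$. At least $K+1$ unreserved negative points beat $X^*-x$. One of them, $e_1$, is beaten by $X^*$. Let $g_1,\dots,g_K$ be $K$ of the others. Apart from these points, at least $K+1$ strong points are unreserved. One of them, $e_2$, is beaten by $X^*$. Let $g_1',\dots,g_K'$ be $K$ of the others. Reserve the spare $x$ and the blocks $e_1+(X^*-x)$ and $e_2$.

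The set $g_i+g_i'+X^*$ is negative. For each $i$ in turn, add unreserved positive points to it until the sign changes. This gives a negative set $Q_i\supset\{g_i,g_i'\}$ and a point $x_i$ such that $Q_i+X^*$ is negative and $Q_i+X^*+x_i$ is positive. Reserve the block $Q_i$ and the spare $x_i$. Finally reserve, as blocks, any remaining negative points not beaten by $X^*$. Throughout, $|E|\le4\ell+6K+7\le20\ell$.

Call a subset of $P$ small if it is beaten by $e_1$ or by $e_2$. Call a subset of $N$ small if it is one of the points $Q_i$, or if it contains none of them and is beaten by $X^*$. Singletons are small. A minimal non-small subset of $P$ or $N$ has $\kappa=2$, so a subset of $P$ or $N$ with $\kappa\ge2j$ contains $j$ disjoint non-small sets.

Let $Y\subset N$ be non-small, or one of the $Q_i$. Then $Y+X^*$ is negative. If $X\subset P$ is beaten by $e_j$, add $X+e_j$ and remove $X^*+e_j$ to see that $Y$ beats $X$. Thus $Y$ beats every small subset of $P$.

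A non-small subset of $P$ beats both $e_1$ and $e_2$, so it can replace any one of $X^*-x$, $x$ and $x_i$. Every small subset of $N$ is beaten by $X^*$ or by some $X^*+x_i$. It is therefore beaten by the union of any three disjoint non-small subsets of $P$. The comparison in (iii) follows by addition.

Clearly $\kappa(N)\ge K$. If $\kappa(P)<K$, then $Q_1+\cdots+Q_K$ would beat $P$, and no set would be firmly positive. The proof is completed.

Put $h=\lfloor\min\{\kappa(P),\kappa(N)\}/K\rfloor$ and $\|A\|=\kappa(A)/h$ for $A\subset T$. This "norm" is monotone and subadditive, points have norm at most 1, and
$$K\le\min\{\|P\|,\|N\|\}\le2K.$$
A set of norm at most an integer $j$ splits into $j$ sets of norm at most 1. A set of norm exceeding $b\ge0$ has a subset with norm in $(b,b+1]$.

Call the $G_i$ *coins*. For an integer $c$, say that $X\subset P$ is *$c$-cheap* if its union with any $c$ or more coins is negative. Points are 1-cheap, and costs add over disjoint unions. We shall need the following fact:

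$$\textit{Some } X\subset P \textit{ with } \|X\|\le1 \textit{ is not } \lfloor\ell/(13K)\rfloor\textit{-cheap.}\tag{3}$$

Otherwise every subset of $P$ of norm at most $12K+1$ is $\ell$-cheap. If $P$ itself is such a set, Lemma 1(ii) excludes firmly positive sets. If it is not, then $\|N\|\le2K$, and a subset of $P$ with norm in $(12K,12K+1]$ beats $N$. Since $G+H$ is positive, $H$ can replace this subset. Thus $H$ beats $N$, which excludes firmly negative sets. Either conclusion contradicts (2).

Now identify subsets of $T$ with their indicator vectors, so that overlapping sets may be added and subtracted. Let $\mathscr K(c)$ consist of the sums of at most $c$ terms, repetitions allowed, of the following kinds: $A$, with $A$ positive and $\|A\|\le c$; $-A$, with $A$ negative and $\|A\|\le c$; and $-s$, with $s\in P$. Note that $\mathscr K(c)+\mathscr K(d)\subset\mathscr K(c+d)$.

**LEMMA 2.** *For each $c$ there is a $c'$, depending only on $c$, such that the following hold when $K\ge c'$.*

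(i) *If $z$ is a sum of at most $c$ terms $\pm A$ with $\|A\|\le c$, then $z$ or $-z$ belongs to $\mathscr K(c')$.*

(ii) *If $X\subset P$ and $-X\in\mathscr K(c)$, then $X$ is $c'$-cheap.*

PROOF. Suppose that $A\subset V\subset T$, $\|A\|=b$ and $\|V\|+50(b+1)\le K$. Choose $Y\subset N-V$ with norm in $(6b,6b+1]$, so that $A+Y$ is negative. A subset of $P-V$ with norm in $(42b+6,42b+7]$ makes it positive. Adding the points of this subset one at a time, we obtain a set $B$ and a further point $s\in P$, both outside $V$, such that
$$A+B\text{ is negative},\qquad A+B+s\text{ is positive},\qquad\|B+s\|\le50(b+1).$$
Applying the construction again, to $B$, gives $A'$ and $s'$ with $A'+B$ negative and $A'+B+s'$ positive. Call $B$ an *opposite* and $A'$ a *copy* of $A$.

In what follows, the number and norms of all sets used are bounded in terms of $c$. Hence, for large $K$, each new set and point can be chosen disjoint from all earlier ones.

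The vectors $\pm(A+B)$ and $\pm(A-A')$ lie in $\mathscr K(d)$ for a bounded $d$. To prove (i), replace each term $A$ by a copy and each term $-A$ by an opposite. The result is a single set, and that set has a sign.

For (ii), write
$$X=\sum B_j+\sum s_l-\sum A_i,$$
with the $B_j$ negative and the $A_i$ positive. Partition the union of these sets and points into the cells which they generate, and prepare $c$ copies of each cell.

Within a negative set, a cell $Z$ can be exchanged for an unused copy $Z'$ at the cost of adding one coin $G_p$. With $B,s$ as in the construction of $Z'$, add the negative sets $Z'+B$ and $s+G_p$, and remove the positive set $Z+B+s$. The reverse exchange is the same, using $s'$.

Start with the empty set. Add each $B_j$, and each $s_l$ together with a coin, one at a time. After each addition exchange the cells just added for unused copies, so that the next addition is disjoint. Then, for each $A_i$, exchange back one copy of each of its cells and remove $A_i$. The displayed identity shows that these copies are available, and that exactly one copy of each cell of $X$ is left. Exchange these back too.

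The set has remained negative. It now consists of $X$ and a bounded number of coins, which were chosen freely. The proof is completed.

Let $a=20000$, and let $\mathscr D$ consist of the subsets of $P$ and the subsets of $N$ of norm at most $a$. Say that $X\subset P$ *just beats* $Y\subset N$ if $X+Y$ is positive and $(X-s)+Y$ is negative for some $s\in X$.

**LEMMA 3.** *For suitable absolute integers $K$ and $C_1$, and all sufficiently large $\ell$, there are a number $m$ with $\ell/C_1\le m\le4k$ and an integer valued function $f:\mathscr D\to[0,am]$, with $f(\emptyset)=0$, such that:*

(i) *$|f(Z+Z')-f(Z)-f(Z')|\le2$ for disjoint $Z,Z'$ with $Z+Z'\in\mathscr D$;*

(ii) *$|f(X)-f(Y)|\le2$ if $X,Y\in\mathscr D$ and $X$ just beats $Y$;*

(iii) *$f(Z)\ge m$ if $Z\in\mathscr D$ and $\|Z\|>2000$;*

(iv) *every $X\in\mathscr D$ contained in $P$ is $C_1(1+f(X))$-cheap.*

PROOF. Fix $I\subset P$ with $42<\|I\|\le43$, and list its points in some order. A *segment* is an initial part of this list, possibly empty, other than $I$ itself. A *mark* is a vector $nI+x$, where $n\ge0$ is an integer and $x$ is a segment. The marks form a sequence in which successive terms differ by one point of $P$.

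Write $\bar Z=Z$ for $Z\subset P$ and $\bar Z=-Z$ for $Z\subset N$. If $\|Z\|\le1$, then
$$I-\bar Z\in\mathscr K(50).\tag{4}$$
For $Z\subset N$ this holds because $I$ beats $Z$. For $Z\subset P$, take $Y\subset N$ with norm in $(6,7]$ and write $I-Z=(I+Y)-(Z+Y)$. Consequently $aI-\bar Z\in\mathscr K(50a)$ for all $Z\in\mathscr D$. The same comparison, with $\|Y\|\in(258,259]$, shows that $\bar Z-I\in\mathscr K(50a)$ if $Z\in\mathscr D$ and $\|Z\|>2000$.

There is an absolute $c_0\ge2a$ for which the following choices are possible, where $z\approx z'$ means $\pm(z-z')\in\mathscr K(c_0)$.

For each $Z\in\mathscr D$ choose a mark $\xi(Z)=nI+x\approx\bar Z$ with $n<a$. Require $n\ge1$ if $\|Z\|>2000$, and $\xi(\emptyset)=0$.

For each segment $x$ choose a mark $dI+x'\approx2x$ with $d\in\{0,1\}$, taking the mark $0$ when $x$ is empty.

Indeed, in each case we have a vector $z$ and marks $\xi_0<\xi_1$ with $z-\xi_0$ and $\xi_1-z$ in $\mathscr K(c')$. Here $c'$ is absolute, and may be taken large enough for Lemma 2(i) to apply to $z-\xi$ at all intermediate marks. Take the last mark $\xi<\xi_1$ with $z-\xi\in\mathscr K(c')$. The next mark $\xi+s$ satisfies $\xi+s-z\in\mathscr K(c')$, so $\xi-z\in\mathscr K(c'+1)$.

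Define a doubling map on marks by $D(nI+x)=(2n+d)I+x'$. Then $D\xi\approx2\xi$ for every mark. Let $n_j(\xi)$ be the coefficient of $I$ in $D^j\xi$, so that
$$2^jn\le n_j(nI+x)<2^j(n+1).\tag{5}$$
Choose $c_1\ge10c_0$ to serve as $c'$ in Lemma 2(i) for $c=43$, and put $c_2=100c_1$. Now fix $K\ge a$ large enough for the preceding uses of Lemma 2 and for its use with $c=c_2+50$.

If $-I\in\mathscr K(c_2)$, then (4) and Lemma 2(ii) make every subset of $P$ of norm at most 1 $O(1)$-cheap. For large $\ell$ this contradicts (3). Thus $-I\notin\mathscr K(c_2)$. In particular there is a shortest segment $u$ with
$$-u\notin\mathscr K(5c_1),\tag{6}$$
and by minimality $-u\in\mathscr K(5c_1+1)$.

Put $u_j=D^ju$. These marks increase strictly as long as they are segments. For if $u\subset u_j$ and $u_{j+1}\subset u_j$, then
$$-u=(u_{j+1}-2u_j)+(u_j-u_{j+1})+(u_j-u)\in\mathscr K(3c_0).$$
Hence there is a largest $J$ with $n_J(u)=0$. Four doublings give $-u_4\in\mathscr K(90c_1)$. If $n_4(u)\ge1$, adding at most 16 subsets of $I$ would give $-I\in\mathscr K(c_2)$. So $J\ge4$. Define
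$$m=2^J,\qquad f(Z)=n_J(\xi(Z)).$$
The range of $f$ and (iii) follow from (5).

We claim that if $\xi,\eta,\zeta$ are marks below $aI$ with $\pm(\xi+\eta-\zeta)\in\mathscr K(3c_0)$, then
$$|n_J(\xi)+n_J(\eta)-n_J(\zeta)|\le2.\tag{7}$$
Write
$$e_j=D^j\xi+D^j\eta-D^j\zeta=\nu_jI+x_j+y_j-z_j,$$
where $x_j,y_j,z_j$ are the segments of the three marks, and put $g_j^\pm=u_j-u\pm e_j$. We show by induction, for $j\le J$, that both $g_j^\pm$ lie in $\mathscr K(c_1)$ and that $|\nu_j|\le2$.

The first assertion implies the second, provided $|\nu_j|\le2a$. For if $\nu_j\le-3$, then
$$-u=g_j^++(-\nu_j-3)I+(I-x_j)+(I-y_j)+(I-u_j)+z_j,$$
while if $\nu_j\ge3$, then
$$-u=g_j^-+(\nu_j-2)I+(I-z_j)+(I-u_j)+x_j+y_j.$$
Either identity puts $-u$ in $\mathscr K(2c_1)$, contrary to (6).

Both assertions therefore hold for $j=0$. If they hold for $j<J$, then $|\nu_{j+1}|\le6$. So, for either sign, $g_{j+1}$ is a signed sum of at most 11 subsets of $I$, and $g_{j+1}$ or $-g_{j+1}$ lies in $\mathscr K(c_1)$. Also $g_{j+1}-2g_j-u\in\mathscr K(4c_0)$. The second alternative would give
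$$-u=(g_{j+1}-2g_j-u)+2g_j-g_{j+1}\in\mathscr K(4c_0+3c_1),$$
again contrary to (6). This proves (7).

Statement (i) follows from (7). So does (ii), since $X\approx-Y$ when $X$ just beats $Y$. Taking $\eta=\zeta=0$ gives $f(\{s\})\le2$ for $s\in P$. Thus $f\le4k$ on subsets of $P$, and $m\le4k$ by (iii).

For (iv), note that $n_J(u_4)=n_{J+4}(u)\ge8$. If a segment $x$ contains $u_4$, then (7), applied to $u_4$, $\xi(x-u_4)$ and $x$, gives $n_J(x)\ge6$. Hence, if $X\subset P$ and $f(X)\le5$, the mark $\xi(X)$ is a segment contained in $u_4$. Then
$$-X=(\xi(X)-X)+(u_4-\xi(X))-u_4\in\mathscr K(c_2),$$
and $X$ is $O(1)$-cheap.

From a general $X\subset P$ in $\mathscr D$, remove minimal subsets with $f\ge6$ until the remainder has $f\le5$. Each removed set is one point together with a set having $f\le5$, so it is $O(1)$-cheap. By (i) there are at most $f(X)/4$ removals. This proves (iv). Finally, (iv) and (3) give $m\ge\ell/C_1$ after enlarging $C_1$. The proof is completed.

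**LEMMA 4.** *There are nonnegative weights $v$ on $T$ such that $|v(Z)-f(Z)|=O(\log k)$ for all $Z\in\mathscr D$.*

PROOF. We treat $P$; the argument for $N$ is identical. Put $g=\lceil\log_2(k^3m)\rceil=O(\log k)$. If $m<300g$, take $v=0$. Assume then that $m\ge300g$.

Order $P$. Cut any $Z\subset P$, from left to right, into maximal consecutive pieces belonging to $\mathscr D$, and let $F(Z)$ be the sum of $f$ over the pieces. By Lemma 3(iii) there are at most $1+F(Z)/m$ pieces. Also $F=f$ on $\mathscr D$ and $0\le F\le kam$.

Let $A',B'$ be obtained from $A,B\subset P$ by interchanging their indicator coordinates at some points. The cuts of these four sets divide $P$ into $q$ intervals, where
$$q\le4+\{F(A)+F(B)+F(A')+F(B')\}/m.$$
For each of the four sets, refining its pieces to these intervals changes the sum of $f$ by at most $2q$.

Within an interval consider five cells: $A\cap B$, the parts of $A-B$ lying in $A'$ and in $B'$, and the corresponding parts of $B-A$. Each of the four sets is there a union of three cells, and each cell occurs as often in $A,B$ as in $A',B'$. Splitting into cells costs at most 16 per interval. Therefore
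$$|F(A)+F(B)-F(A')-F(B')|\le24q.\tag{8}$$

Take any probability distribution on the subsets of $P$ in $\mathscr D$ as generation 0. To obtain generation $j+1$, draw $A,B$ independently from generation $j$ and interchange each coordinate independently with probability $\frac12$. The sets $A'$ and $B'$ have the same distribution, and this is generation $j+1$. If $\phi_j$ is the mean of $F$ in generation $j$, then (8) gives
$$|\phi_{j+1}-\phi_j|\le48+24(\phi_j+\phi_{j+1})/m.$$
When $\phi_j\le2am$, this implies $|\phi_{j+1}-\phi_j|\le300a$. Since $\phi_0\le am$ and $m\ge300g$, induction gives $|\phi_g-\phi_0|\le300ag$.

A set in generation $g$ has $2^g$ independent ancestors, and its coordinates are copied from ancestors chosen independently and uniformly. Except with probability at most $k^22^{-g}$, the choices are all different. In that case the coordinates are independent, with their original marginals. Thus $\phi_g$ is within $a$ of a number which depends only on the marginals. Consequently, under two initial distributions with the same marginals, the means of $f$ differ by at most $\epsilon=602ag$.

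The largest mean of $f$ is a concave piecewise linear function of the marginals, and the smallest is a convex one. The first is at most the second plus $\epsilon$. By the separating hyperplane theorem an affine function lies between them, so that
$$f(Z)\le v_0+v(Z)\le f(Z)+\epsilon\qquad(Z\in\mathscr D,\ Z\subset P).$$
Taking $Z=\emptyset$ gives $0\le v_0\le\epsilon$, whence $|v(Z)-f(Z)|\le\epsilon$. Since $f\ge0$, the negative weights in any such $Z$ total at least $-\epsilon$. Replacing them by zero completes the proof.

PROOF OF THEOREM 1. Put $w=0$ on $R$. On $S-R$ put $w=v$ at positive points and $w=-v$ at negative points.

Let $A$ be firmly positive or firmly negative, and write $A-R=X+Y$ with $X\subset P$ and $Y\subset N$. Partition $Y$ into $\kappa(Y)$ small sets, and group these $h$ at a time into $Y_1,Y_2,\dots$, the last group possibly being smaller. Then $\|Y_j\|\le1$, and by minimality $\|Y_1+\cdots+Y_j\|>j-1$.

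For $j=1,2,\dots$, as long as possible, choose a minimal $X_j\subset X-X_1-\cdots-X_{j-1}$ which beats $Y_j$. Then $X_j$ just beats $Y_j$ and $\|X_j\|\le7$. By Lemmas 3(ii) and 4, $w(X_j+Y_j)=O(\log k)$.

Suppose that $q$ pairs are formed. Since $P$ beats $Y_1+\cdots+Y_q$, this union has norm at most $\min\{\|N\|,6\|P\|\}\le12K$. So $q\le12K$. If $X'$ and $Y'$ are the unpaired parts, then
$$w(A)=w(X'+Y')+O(\log k).\tag{9}$$
Either $Y'$ is empty or its subset $Y_{q+1}$ beats $X'$.

Let $A$ be firmly positive. Then $X+Y+G$ is positive, and each $X_j+Y_j+G_j$ is negative. Hence $X'+Y'+G_{q+1}+\cdots+G_\ell$ is positive. It follows that $Y'$ is empty and that $X'$ is not $(\ell-q)$-cheap. If $X'\in\mathscr D$, apply Lemma 3(iv). If not, apply Lemma 3(iii) to a subset of $X'$. In both cases Lemma 4 gives
$$w(X'+Y')\ge\ell/C_1-O(\log k).$$

Let $A$ be firmly negative. Removing the pairs from $X+Y+H$ shows that $X'+Y'+H$ is negative. So $Y'$ is nonempty and beats $X'$.

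If $\|Y'\|\le2001$, add points of $P$ to $X'$ until the enlarged set $X'+X''$ just beats $Y'$. Its norm is at most $6\cdot2001+1\le a$, and so $w(X'+Y')=-w(X'')+O(\log k)$. The set $X''$ is not $\ell$-cheap, for otherwise $H$ could replace it and $X'+Y'+H$ would be positive. Lemmas 3(iv) and 4 now give
$$w(X'+Y')\le-\ell/C_1+O(\log k).$$
If $\|Y'\|>2001$, the same enlargement against $Y_{q+1}$ gives $w(X'+Y_{q+1})\le O(\log k)$. The set $Y'-Y_{q+1}$ contains a member of $\mathscr D$ with $f\ge m$, so the last display holds again.

For sufficiently large $C_*$, these bounds and (9) give $w(A)$ the required sign. The proof is completed.

The closest earlier results concern statistics defined for samples of every size. Leurgans (1981) determined which linear functions of order statistics have the mean value property. Barczy and Páles (2024a) showed that a symmetric statistic with this property has an exact estimating equation, given a condition on its range and an asymptotic idempotency condition. In (2024b) they showed that, under smoothness assumptions, such an equation can be made monotone. Their representation rests on a separation theorem for semigroups, and so on repeating observations without limit. In the setting of Robertson and Wright only disjoint subsets of one finite set can be pooled. Examples 2 and 3 show that both exactness and monotonicity then fail.

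The doubling in Lemma 3 is an approximate form of the measurement procedure of Hölder (1901). Savage (1954) similarly obtains a measure from comparisons under a divisibility assumption, while Kraft, Pratt and Seidenberg (1959) showed that finite comparative probability orders need not be additive. Kalton and Roberts (1983) proved that a nearly additive function on an algebra of sets is uniformly close to an additive one. Their theorem does not apply to $\mathscr D$, which need not be closed under unions. In Lemma 4, the comparison of distributions with equal marginals follows Chierichetti, Das, Dasgupta and Kumar (2015). The mixing scheme is the recombination process of Geiringer (1944); see also Rabani, Rabinovich and Sinclair (1998). That lemma is the only source of the logarithm, and we do not know whether a constant suffices in Theorem 1.

We return to isotonic regression. With $r$ as in (1), define $\hat\alpha^-$ and $\hat\alpha^+$ by using $M_r^-$ and $M_r^+$ in the max-min formula. Then $\hat\alpha^-\le\hat\alpha\le\hat\alpha^+$.

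**COROLLARY.** *For each $t$ which is not a value of $\alpha$, there is a strictly positive measure $\mu_t$ on $S$ such that, for every partial ordering and every $s$,*
$$E_{\mu_t}(\alpha\mid\mathscr L)(s)>t\ \text{ if } t<\hat\alpha^-(s),\qquad E_{\mu_t}(\alpha\mid\mathscr L)(s)<t\ \text{ if } t>\hat\alpha^+(s).$$

PROOF. Put $\mu_t(\{s\})=\psi(s,t)/(\alpha(s)-t)$. By (1), the $\mu_t$-average of $\alpha$ over $A$ exceeds $t$ when $t<M_r^-(A)$, and is less than $t$ when $t>M_r^+(A)$. The value $E_{\mu_t}(\alpha\mid\mathscr L)(s)$ is the max-min of these averages over the sets $L-L'$ (Barlow, Bartholomew, Bremner and Brunk (1972)). The result follows.

In this generality one cannot require $\hat\alpha=E_\mu(\alpha\mid\mathscr L)$. If $S$ consists of $s_1\ll s_2$ and $M(S)=\alpha(s_1)>\alpha(s_2)$, as may happen for a weighted median, then $\hat\alpha\equiv\alpha(s_1)$. Every strictly positive $\mu$ gives a smaller value.

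Three examples show the use and the limits of these results.

EXAMPLE 1. The bounds in (1) are informative when a few observations cannot move the estimate far. Suppose that
$$|M(A+s)-M(A)|\le\gamma/|A|$$
for all nonempty $A$ and $s\notin A$. If $|A|\ge2r$, changing one point at a time gives $|M_r^\pm(A)-M(A)|\le2\gamma r/|A|$. Thus every zero or sign change of $\sum_{s\in A}\psi(s,t)$ is within $O(\gamma\log k/|A|)$ of $M(A)$, uniformly in such $A$. For fixed $\gamma$ this is negligible beside $|A|^{-1/2}$ when $|A|/\log^2k\to\infty$.

Suppose also that each design point carries at least $n\ge2r$ observations, tied in the ordering. Then $|\hat\alpha^\pm-\hat\alpha|\le2\gamma r/n$. Hence $\hat\alpha(s)-t$ and $E_{\mu_t}(\alpha\mid\mathscr L)(s)-t$ have the same sign whenever $|\hat\alpha(s)-t|>2\gamma r/n$.

EXAMPLE 2. The exceptional set cannot be omitted. Let $S=\{0,1,2,3,4\}$. Put $M(A)=1$ if $0\notin A$ or if $A$ contains $\{1,2\}$ or $\{3,4\}$, and put $M(A)=0$ otherwise. Of two disjoint sets at most one contains 0, and the mean value property follows. The sets $\{0,1,2\}$ and $\{0,3,4\}$ have $M=1$, while $\{0,1,3\}$ and $\{0,2,4\}$ have $M=0$. The two pairs have the same total under any weights, so no $\psi(\cdot,\frac12)$ separates them.

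EXAMPLE 3. Our last example has an exact estimating equation but is far from every monotone one. Let $\rho$ be a large integer and put $\delta=\rho^{-2}$. Let $S$ consist of groups $X,Y,Y',Z$ of sizes $\rho,\rho^3,\rho^3,3\rho^3$.

Let $z_0>\cdots>z_p$ be the fractions in $[\frac12,1]$ with denominators at most $\rho$. Successive fractions differ by at least $\delta$. Their number is asymptotic to $3\rho^2/(2\pi^2)$ (Hardy and Wright (1979), Chapter 18), so $p\ge\rho^2/10$.

Let $W(y,z)$ be the additive set function with weights $1,-y,-1,z$ on the four groups. Denote by $W_0,\dots,W_{2p}$ the sequence
$$W(1,z_0),\ W(1+\delta,z_0),\ W(1,z_1),\ W(1+\delta,z_1),\ \dots,\ W(1,z_p).$$
Then $W_{j+1}(A)>0$ implies $W_j(A)>0$. This is clear for even $j$. For $j=2i-1$, let $A$ have $b$ points in $Y$ and $d$ points in $Z$. If $W_{2i}(A)>0$, then $W_{2i}(A)\ge1/\rho$ and $b<\rho+d$, so that
$$W_{2i-1}(A)\ge1/\rho+\delta d-\delta b>0.$$
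Let $M(A)$ be the number of $j$ with $W_j(A)>0$. Then $M(A)>j$ exactly when $W_j(A)>0$, and hence $M$ is a Cauchy mean value function.

**THEOREM 2.** *There is an absolute $c>0$ such that, for this $M$, all large $\rho$ and all $r\le ck^{1/3}$, no function $\psi(s,t)$ which is nonincreasing in $t$ satisfies* (1) *for every $A$. In particular, there are no finite convex losses, one for each $s$, whose sum over every $A$ attains its minimum in $[M_r^-(A),M_r^+(A)]$ and only there.*

PROOF. Since $k\le6\rho^3$ and (1) weakens as $r$ increases, it suffices to take $r=\lfloor\varepsilon\rho\rfloor$ for a small fixed $\varepsilon$. Suppose that $\psi$ exists. By averaging over permutations within the groups, we may assume that $\psi(\cdot,j+\frac12)$ has constant values $\xi_j,-\eta_j,-\eta_j',\zeta_j$ on them.

The weights of $W_j$ are at most 2 in absolute value. So (1) forces $\sum_{s\in A}\psi(s,j+\frac12)$ to have the sign of $W_j(A)$ whenever $|W_j(A)|>2r$. Taking whole groups shows that $\xi_j,\eta_j,\eta_j',\zeta_j$ are positive.

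Write $W_j=W(y,z)$. Join $Y$ to the least number of points of $Z$ for which $W_j>2r$, and then to the greatest number for which $W_j<-2r$. Do the same with $Y'$. This gives
$$|\eta_j/\zeta_j-y/z|\le(4r+1)/\rho^3,\qquad|\eta_j'/\zeta_j-1/z|\le(4r+1)/\rho^3.$$
Joining $X$ to $\rho\pm(2r+1)$ points of $Y'$ gives $|\xi_j/\eta_j'-1|\le(2r+1)/\rho$. Thus
$$\eta_j/\eta_j'=y(1+O(\varepsilon\delta)),\qquad\xi_j/\eta_j'=1+O(\varepsilon).\tag{10}$$

By monotonicity, $\eta_j$ and $\eta_j'$ are nondecreasing and $\xi_j$ is nonincreasing. From $j=2i-1$ to $j=2i$ the value of $y$ falls from $1+\delta$ to 1. For small $\varepsilon$, the first relation in (10) therefore gives $\eta_{2i}'\ge(1+\delta/2)\eta_{2i-1}'$. Hence
$$\frac{\xi_0/\eta_0'}{\xi_{2p}/\eta_{2p}'}\ge(1+\delta/2)^p\ge1.05,$$
which contradicts the second relation when $\varepsilon$ is small.

For the last assertion, the negatives of the right derivatives of such losses would be a nonincreasing $\psi$ satisfying (1). The proof is completed.
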